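# Vector mode regression without the curse of dimensionality: exact rates under conditionally independent shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full-system estimator of the conditional mode of a $G$-dimensional vector converges at a rate that deteriorates with $G$. We show that this loss is avoidable when the errors are a fixed non-singular linear transformation of conditionally independent shocks, even if the transformation is unknown and unidentified. The conditional densities of the shocks must have a non-degenerate mode at zero and $s\ge3$ bounded derivatives. They may otherwise depend freely on the past and on latent variables, and no moments are required. Let $\rho=(s-1)/(2s+1)$. For every fixed $G\ge2$, with compact parameter spaces and a no-multicollinearity condition, the minimax rate for the reduced form is $(T/\ln T)^{-\rho}$. If the structural matrix, recursive or not, satisfies the modal counterpart of the usual covariance-based identification conditions, the rate becomes $T^{-\rho}$. The structural matrix then has minimax rate $(T\ln T)^{-\rho}$, which is faster than that of a univariate mode. For stationary ergodic data, undersmoothed versions of the last two estimators are asymptotically normal.

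JEL classification code: C13, C14, C32.

Key words: Conditional independence, Hyperbolic cross, Minimax rate, Multivariate conditional mode, Structural vector autoregression.

## 1. INTRODUCTION

Mode regression describes the most likely outcome given the covariates, and it remains meaningful when distributions are skewed or have no moments (Lee, 1989; Kemp and Santos Silva, 2012). Kemp, Parente and Santos Silva (2015, 2020), henceforth KPS, extended it to dynamic systems of equations.[1] A joint mode is generally not the vector of marginal modes, so their estimator smooths in all $G$ dimensions. With three derivatives its rate approaches $T^{-2/(6+G)}$. This is $T^{-2/7}$ for one equation but only $T^{-1/6}$ for six, and the exponent cannot be improved for an unrestricted density (Tsybakov, 1990).

The errors of a structural vector autoregression are not unrestricted: they are combinations of shocks with separate causes. KPS observed that if these shocks are conditionally independent and the system is recursive, each equation can be estimated separately. They left the general structural model as an open problem.

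Existing methods for such models do not solve it. Suppose the shocks are $V_t=\sigma_t\varepsilon_t$, where $\sigma_t$ is a latent common volatility and the $\varepsilon_{gt}$ are independent and skewed with mode zero. When second moments exist,
$$\operatorname{Cov}(V_{gt},V_{lt})=\operatorname{Var}(\sigma_t)\,\mathrm E\varepsilon_{gt}\,\mathrm E\varepsilon_{lt},\qquad g\ne l,$$
which is generally not zero. Covariance restrictions therefore fail. So do the independence restrictions of Lanne, Meitz and Saikkonen (2017), and the mean independence restrictions studied by Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025).

This paper determines the best attainable rates under conditional independence. Under Assumptions A1–A4 below, with the three derivatives used by KPS, they are as follows for every fixed $G\ge2$.

| Parameter | Structural matrix | Minimax rate |
|---|---|---|
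| Reduced form | unknown, possibly unidentified | $(T/\ln T)^{-2/7}$ |
| Reduced form | identified (A5–A6) | $T^{-2/7}$ |
| Structural matrix | identified (A5–A6) | $(T\ln T)^{-2/7}$ |

The first line says that the mere existence of conditionally independent shocks removes $G$ from the rate. The shocks need not be recoverable. The third line says that the simultaneous coefficients are easier to estimate than the mode itself. As a result, estimating them has no first-order effect on the other coefficients.

The closest earlier results concern density estimation from i.i.d. data. Samarov and Tsybakov (2004) obtain a univariate rate for independent components by first estimating the mixing matrix under moment conditions. Lepski and Rebelles (2020) avoid that step for two symmetric components and an unknown rotation in a finite net, and show that a rich net costs a logarithm; see also Serdyukova (2026). Both procedures multiply estimates of marginal densities. That is not possible here, because the law of the errors is a general mixture of product laws.

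Our first estimator combines hyperbolic cross kernels (see Dũng, Temlyakov and Ullrich, 2018), Boolean sums of smoothers (Gordon, 1971), and the symmetric pairwise comparisons of Goldenshluger and Lepski (2009). The additional ingredient is a bound on the interaction of two hyperbolic crosses in different coordinates that loses no logarithm. As far as we know, the structural estimator and the rate $(T\ln T)^{-\rho}$ are new.

Section 2 treats the reduced form without identification. Section 3 treats identified structural systems, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

[1] References to the content of KPS are to the 2015 version.

## 2. MAIN RESULTS

### 2.1. Model and estimator

We observe $\{(Y_t,Z_t)\}_{t=1}^T$ from
$$Y_t=A_0Z_t+U_t,\qquad U_t=B_0V_t. \tag{1}$$
Here $Y_t$ is $G\times1$ with $G\ge2$, and the $K\times1$ vector $Z_t$ may include lags of $Y_t$. The matrix $B_0$ is non-singular, and $W_0=B_0^{-1}$ is the structural matrix, denoted $\Gamma_0'$ by KPS. There is a filtration $\{\mathcal F_t\}$, which may include unobserved variables, such that $Z_t$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. The conditional densities of $V_t$ and $U_t$ given $\mathcal F_{t-1}$ are $f_t$ and $p_t$, and both have mode zero.

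Fix an integer $s\ge3$ and a trimming constant $R>0$, and put
$$\rho=\frac{s-1}{2s+1},\qquad \tau_t=1\{\|Z_t\|\le R\}.$$
Let $k$ be an even $C^\infty$ function that is supported on $[-1,1]$ and constant on $[-1/2,1/2]$, with $\int k=1$ and $\int x^jk(x)dx=0$ for $1\le j\le s-2$. Write $k_a(x)=k(x/a)/a$.

The criterion of KPS is used only to locate a neighbourhood of $A_0$. With $\delta=T^{-1/(G+6)}$ and $\mathcal K_\delta(u)=\prod_gk_\delta(u_g)$, define
$$Q_T(A)=\frac1T\sum_{t=1}^T\tau_t\mathcal K_\delta(Y_t-AZ_t),\qquad \widehat{\mathcal A}=\Big\{A\in\mathcal A:Q_T(A)\ge\max_{\mathcal A}Q_T-\frac1{\ln T}\Big\},$$
where $\mathcal A$ is the parameter space.

Next, let $\chi$ be an even $C^\infty$ function, non-increasing on $[0,\infty)$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\chi_0=\chi$ and $\chi_j(x)=\chi(2^{-j}x)-\chi(2^{1-j}x)$ for $j\ge1$. These functions are non-negative and sum to one. Let $J$ be the largest integer with $2^J\le(T/\ln T)^{1/(2s+1)}$. For a multi-index $j\in\{0,1,\dots\}^G$ write $|j|=\sum_gj_g$, and for non-singular $B$ and $\tilde B$ define
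$$\mu_B(\xi)=\sum_{|j|\le J}\prod_{g=1}^G\chi_{j_g}\big((B'\xi)_g\big),$$
$$\mathcal K_{B,\tilde B}(u)=(2\pi)^{-G}\int e^{\mathrm i\xi'u}\big[1-(1-\mu_B(\xi))(1-\mu_{\tilde B}(\xi))\big]d\xi. \tag{2}$$

This kernel is real, even, and symmetric in $(B,\tilde B)$. Its gradient has a variance of one-dimensional order. Its bias is small as soon as *either* of the two matrices equals $B_0$. The corresponding score is
$$S_T(A,B,\tilde B)=\frac1T\sum_{t=1}^T\tau_t\nabla\mathcal K_{B,\tilde B}(Y_t-AZ_t)Z_t'.$$
Given a set $\mathcal M$ of candidate matrices, the estimator is[2]
$$(\hat A_T,\hat B_T)\in\arg\min_{A\in\widehat{\mathcal A},\,B\in\mathcal M}\ \max_{\tilde B\in\mathcal M}\|S_T(A,B,\tilde B)\|. \tag{3}$$

The pair $(A_0,B_0)$ makes the score small against every $\tilde B$, so the minimizer does too. In particular it does so against $\tilde B=B_0$, and that score is accurate whatever $\hat B_T$ may be. Thus $\hat B_T$ need not converge.

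[2] Every criterion in this paper is continuous and is optimized over a non-empty compact set. We take any measurable optimizer. The norm is Euclidean, applied to all elements of an array.

### 2.2. Asymptotic results

We measure the sharpness of the conditional mode by
$$\lambda_t=\inf_{v\ne0}\frac{f_t(0)-f_t(v)}{\min(\|v\|^2,1)}.$$
Fix constants $L,\kappa>0$ and a sequence $\eta_T\to0$.

**A1.** *(Conditional Independence)* $f_t(v)=\prod_{g=1}^Gf_{gt}(v_g)$, where the $f_{gt}$ are univariate densities.

**A2.** *(Conditional Densities)* Each $f_{gt}$ is maximized at zero and is $s$ times differentiable, with $|f_{gt}^{(j)}|\le L$ for $0\le j\le s$.

**A3.** *(Parameter Space I)* $\mathcal A$ is compact and contains the ball of radius $\kappa$ about $A_0$. The set $\mathcal M$ is a compact set of non-singular matrices containing $B_0$.

**A4.** *(No Multicollinearity)* With probability at least $1-\eta_T$, the smallest eigenvalue of $T^{-1}\sum_t\tau_t\lambda_tZ_tZ_t'$ is at least $\kappa$.

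Let $\mathcal P_T$ be the class of models satisfying A1–A4. Apart from the factorization in A1 and the bound on $B_0$, these conditions with $s=3$ ask no more than KPS do. Indeed, a unique mode with negative definite Hessian gives $\lambda_t>0$. Their stationarity, ergodicity and rank conditions then give A4 for large $R$, small $\kappa$ and some $\eta_T$.

**Theorem 1 (Rate without Identification)** *Under Assumptions A1–A4, uniformly over $\mathcal P_T$:*
$$\hat A_T-A_0=O_p\big((T/\ln T)^{-\rho}\big).$$

The theorem covers Gaussian shocks, for which $B_0$ is not identified, as well as sequences of models along which identification becomes weak.

## 3. SYSTEMS OF LINEAR SIMULTANEOUS EQUATIONS

Now suppose that $W_0=W(\beta_0)$, where the known function $W(\cdot)$ incorporates normalizations and restrictions on the contemporaneous coefficients. These may be non-recursive and non-linear. Write $B(\beta)=W(\beta)^{-1}$.

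Let $\omega_t=\tau_t\omega(Z_t)$ for a chosen bounded vector function $\omega$, with elements $\omega_{it}$, and define
$$H_{iT}=-\frac1T\sum_{t=1}^T\omega_{it}\nabla^2p_t(0).$$
Let $\Phi_T(\beta)$ stack the above-diagonal elements of the matrices $B(\beta)'H_{iT}B(\beta)$. By A1 and A2, $\nabla^2f_t(0)$ is diagonal, so $\Phi_T(\beta_0)=0$.[3]

**A5.** *(Parameter Space II)* $\mathcal B$ is compact and convex and contains the ball of radius $\kappa$ about $\beta_0$. The function $W$ is twice continuously differentiable on a neighbourhood of $\mathcal B$, and $B(\beta)\in\mathcal M$ on $\mathcal B$.

**A6.** *(Identification)* With probability at least $1-\eta_T$, $\|\Phi_T(\beta)\|\ge\kappa\|\beta-\beta_0\|$ for all $\beta\in\mathcal B$.

Let $\mathcal P_T^*$ be the class of models satisfying A1–A6.

Assumption A6 has a familiar form. Suppose that $H_{iT}\to H_i$ in probability, and let $\Phi$ be the limit of $\Phi_T$. By Lemma 7, A6 holds for some $\kappa$ and $\eta_T$ if
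$$\Phi\text{ has a unique zero in }\mathcal B,\text{ at which its derivative has full column rank.} \tag{4}$$
For positive definite $H_i$, the equation $\Phi(\beta)=0$ says that every $W(\beta)H_i^{-1}W(\beta)'$ is diagonal. So (4) consists of the usual global and rank conditions, with $H_i^{-1}$ in place of the error covariance matrix. Taking $\omega=1$ gives identification by contemporaneous restrictions (see Rubio-Ramírez, Waggoner and Zha, 2010). Taking regime indicators gives the counterpart of Rigobon (2003).

Hessians are estimated slowly, so we use them only to locate a neighbourhood of $\beta_0$. Define $\hat\Phi_T$ by replacing $H_{iT}$ with $-T^{-1}\sum_t\omega_{it}\nabla^2\mathcal K_\delta(Y_t-\hat A_TZ_t)$, and put
$$\widehat{\mathcal B}=\Big\{\beta\in\mathcal B:\|\hat\Phi_T(\beta)\|\le\min_{\mathcal B}\|\hat\Phi_T\|+\frac1{\ln T}\Big\}.$$

Choose a fixed $b\in(0,1]$ and an undersmoothing factor $\epsilon_T\in[1/\ln T,1]$, and set
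$$h=\epsilon_T(T\ln T)^{-1/(2s+1)},\qquad \bar h=\epsilon_TT^{-1/(2s+1)},\qquad N=\lfloor\tfrac13\log_2(1/h)\rfloor.$$
For $g<l$, the product $v_gv_l$ that appears in covariance restrictions is replaced by
$$\psi_{gl}(v)=\frac{\partial^2\mathcal L_{gl}(v)}{\partial v_g\partial v_l},\qquad \mathcal L_{gl}(v)=\frac1N\sum_{j=N+1}^{2N}k_{2^{-j}}(v_g)\,k_{2^jh}(v_l)\prod_{i\ne g,l}k_b(v_i). \tag{5}$$

Both $f_{gt}^{(1)}(0)$ and $f_{lt}^{(1)}(0)$ vanish, so the bias of each term in (5) is a *product* of two univariate biases. The orders of its bias and variance therefore depend only on the product of the two bandwidths, which is $h$. After differentiation the $N$ terms have disjoint supports. Averaging them divides the variance by $N\asymp\ln T$ without changing the order of the bias.

Let $m_t(\beta,A)$ stack the vectors $\omega_t\psi_{gl}(W(\beta)(Y_t-AZ_t))$ over $g<l$, and let $\bar m_T$ be its sample mean. The structural estimator is
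$$\hat\beta_T\in\arg\min_{\beta\in\widehat{\mathcal B}}\|\bar m_T(\beta,\hat A_T)\|. \tag{6}$$

Finally, we re-estimate the reduced form. Let $\psi_g=\partial\mathcal L_g/\partial v_g$, where $\mathcal L_g(v)=k_{\bar h}(v_g)\prod_{i\ne g}k_b(v_i)$, and define
$$\bar n_{gT}(\beta,A)=\frac1T\sum_{t=1}^T\tau_tZ_t\psi_g\big(W(\beta)(Y_t-AZ_t)\big),\qquad \tilde A_T\in\arg\min_{A\in\widehat{\mathcal A}}\sum_g\|\bar n_{gT}(\hat\beta_T,A)\|^2. \tag{7}$$
Let $\tilde A_T^o$ be the infeasible version that uses $\beta_0$ in place of $\hat\beta_T$. The relevant scales are
$$a_T=(TNh^3)^{-1/2}\asymp\epsilon_T^{-3/2}(T\ln T)^{-\rho},\qquad \bar a_T=(T\bar h^3)^{-1/2}=\epsilon_T^{-3/2}T^{-\rho}.$$

**Theorem 2 (Rates with Identification)** *Under Assumptions A1–A6 there is $b_0>0$ such that, for each fixed $b\le b_0$, uniformly over $\mathcal P_T^*$:*
$$\hat\beta_T-\beta_0=O_p(a_T),\qquad \tilde A_T-A_0=O_p(\bar a_T),\qquad \tilde A_T-\tilde A_T^o=o_p(\bar a_T).$$
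*In particular, $\epsilon_T=1$ gives the rates $(T\ln T)^{-\rho}$ and $T^{-\rho}$.*

For limit distributions we add one assumption.

**A7.** *(Stationarity and Ergodicity)* The process does not depend on $T$, and $\{(Z_t,f_{1t},\dots,f_{Gt})\}$ is strictly stationary and ergodic.

Write $\nu=\int(k^{(1)})^2$, $\bar f_{it}=\int k_bf_{it}$ and $\tilde f_{it}=\int k_b^2f_{it}$. Let $F(\beta)=W_0B(\beta)-I_G$ and $\dot F_{gl}=\partial F_{gl}(\beta_0)/\partial\beta'$. Define
$$\begin{aligned}
D_{gl}&=\mathrm E\Big[\omega_t\big\{f_{gt}^{(2)}(0)f_{lt}(0)\dot F_{gl}+f_{gt}(0)f_{lt}^{(2)}(0)\dot F_{lg}\big\}\prod_{i\ne g,l}\bar f_{it}\Big],\\
\Omega_{gl}&=\nu^2\,\mathrm E\Big[\omega_t\omega_t'f_{gt}(0)f_{lt}(0)\prod_{i\ne g,l}\tilde f_{it}\Big],\\
M_g&=-\mathrm E\Big[\tau_tZ_tZ_t'f_{gt}^{(2)}(0)\prod_{i\ne g}\bar f_{it}\Big],\qquad
\Xi_g=\nu\,\mathrm E\Big[\tau_tZ_tZ_t'f_{gt}(0)\prod_{i\ne g}\tilde f_{it}\Big].
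\end{aligned}$$
Let $D$ stack the $D_{gl}$, and let $\Omega$ be block diagonal with blocks $\Omega_{gl}$.

**Theorem 3 (Asymptotic Normality)** *Under Assumptions A1–A7, with $b\le b_0$ and $\epsilon_T\to0$:*
$$\sqrt{TNh^3}\,(\hat\beta_T-\beta_0)\xrightarrow{d}\mathcal N\big(0,(D'D)^{-1}D'\Omega D(D'D)^{-1}\big).$$
*Moreover, the rows of $\sqrt{T\bar h^3}\,W_0(\tilde A_T-A_0)$ converge jointly to independent centred normal vectors with variance matrices $M_g^{-1}\Xi_gM_g^{-1}$.*

Since $a_T=o(\bar a_T)$, the second limit also applies to $W(\hat\beta_T)\tilde A_T-W_0A_0$, the estimation error in the structural coefficients on $Z_t$.

**Theorem 4 (Consistent Asymptotic Variance Matrix)** *Let $\iota_j$ denote the $j$-th unit vector. Let $\hat D$ have columns $a_T^{-1}[\bar m_T(\hat\beta_T+a_T\iota_j,\hat A_T)-\bar m_T(\hat\beta_T,\hat A_T)]$, and let*
$$\hat\Omega=\frac{Nh^3}{T}\sum_{t=1}^Tm_t(\hat\beta_T,\hat A_T)m_t(\hat\beta_T,\hat A_T)'.$$
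*Under the conditions of Theorem 3, $\hat D\xrightarrow{p}D$ and $\hat\Omega\xrightarrow{p}\Omega$.*

[3] Diagonalizing the Hessian of a log-density is a known device in independent component analysis; see Theis (2004). At the mode, the Hessian of the density itself is diagonal, and this property survives averaging over $t$.

## 4. LOWER BOUNDS

Call a model a *Gaussian benchmark* if it has the following form:

- The $Z_t$ are i.i.d., with $\|Z_t\|\le R$ and $\mathrm E Z_tZ_t'$ non-singular.
- $V_{gt}=\sigma_g(Z_t)X_{gt}$, where the $X_t$ are i.i.d. $\mathcal N(0,I_G)$ and independent of the regressors.
- The functions $\sigma_g$ are bounded away from zero and infinity.

The lower bounds come from small perturbations of such models.

**Theorem 5 (Optimality)** *Let $\mathcal A$ have non-empty interior and let $T\eta_T\to\infty$. In each case below, for all sufficiently large $L$ and sufficiently small $\kappa$, there is $c>0$ such that the bounds hold for all estimators $A_T^\dagger$ and $\beta_T^\dagger$.*

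*(i) If $\mathcal M$ has non-empty interior, then:*
$$\liminf_{T\to\infty}\sup_{\mathcal P_T}\Pr\big(\|A_T^\dagger-A_0\|\ge c(T/\ln T)^{-\rho}\big)\ge\tfrac14.$$

*(ii) If $\mathcal B$ and $W$ are as in A5, and some Gaussian benchmark with parameter interior to $\mathcal B$ satisfies (4), then:*
$$\liminf_{T\to\infty}\sup_{\mathcal P_T^*}\Pr\big(\|A_T^\dagger-A_0\|\ge cT^{-\rho}\big)\ge\tfrac14.$$

*(iii) Under the conditions of (ii):*
$$\liminf_{T\to\infty}\sup_{\mathcal P_T^*}\Pr\big(\|\beta_T^\dagger-\beta_0\|\ge c(T\ln T)^{-\rho}\big)\ge\tfrac14.$$

The three rates in Theorems 1 and 2 are therefore exact, logarithms included. The proof shows that (ii) holds even if $\beta_0$ is known, and (iii) even if $A_0$ is known. Parts (i) and (ii) use no latent variables. Part (iii) does not need them when the benchmark law of $Z_t$ has no atoms.

## 5. CONCLUDING REMARKS

Conditional independence of the structural shocks removes the number of equations from the rate of vector mode regression. It does so without a recursive ordering, and without identification at the price of one logarithm. When the structural matrix is identified, it can be estimated fast enough to be treated as known.

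The results have several limitations. The dimension $G$ is fixed, and the constants may grow quickly with it. The order $s$ is treated as known. Assumption A4 requires the regressors to spend a positive fraction of the time in a bounded set, which excludes unit roots. Section 3 does not cover restrictions that link $W_0$ to $A_0$, such as long-run restrictions. Finally, the optimization problems are not convex, and we make no claim about computing time or finite-sample performance.

## APPENDIX

### A1. Proofs

Throughout, $T$ is large, $\Delta=A-A_0$, and $\mathrm E_{t-1}$ denotes expectation given $\mathcal F_{t-1}$. The *martingale part* of $T^{-1}\sum_tX_t$ is $T^{-1}\sum_t(X_t-\mathrm E_{t-1}X_t)$.

The positive constants $c$ and $C$ may change from line to line. They do not depend on $T$ or on the model within the class, so the stochastic orders in the proofs of Theorems 1 and 2 are uniform. They may depend on $b$, except in terms written $O(b)$.

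For the upper bounds we work on the event in A4 and, where it is assumed, the event in A6. By A1–A3, $p_t$ and its first two derivatives are uniformly bounded and Lipschitz. Also, in the positive semi-definite order,
$$\nabla p_t(0)=0,\qquad -\nabla^2f_t(0)\ge2\lambda_tI_G,\qquad -\nabla^2p_t(0)\ge c\lambda_tI_G. \tag{8}$$

**Proof of Theorem 1** Define
$$\bar S_T(A)=-\frac1T\sum_t\tau_t\nabla p_t(\Delta Z_t)Z_t',\qquad \zeta_T=\sup_{A\in\mathcal A,\,B\in\mathcal M}\|S_T(A,B_0,B)-\bar S_T(A)\|.$$

First, we bound $\zeta_T$. Since the kernel is even,
$$\mathrm E_{t-1}\nabla\mathcal K_{B_0,B}(Y_t-AZ_t)=-\nabla(\mathcal K_{B_0,B}*p_t)(\Delta Z_t).$$
By Lemma 3(ii), this is within $C2^{-(s-1)J}$ of $-\nabla p_t(\Delta Z_t)$. By Lemma 3(i), the summands of $S_T$ are bounded by $C2^{2J}$ and have conditional second moments at most $C2^{3J}$. They are Lipschitz in $(A,B)$ with constant $T^C$, because the integrand in (2) vanishes for $\|\xi\|>C2^J$ and its derivatives there are bounded by a power of $T$. Lemma 1 gives
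$$\zeta_T=O_p\Big(2^{-(s-1)J}+2^{3J/2}\sqrt{\frac{\ln T}{T}}+2^{2J}\frac{\ln T}{T}\Big)=O_p\big((T/\ln T)^{-\rho}\big).$$

Second, by Lemma 2, $A_0\in\widehat{\mathcal A}$ with probability tending to one. On that event, the symmetry of the kernel, definition (3) and $\bar S_T(A_0)=0$ give
$$\|S_T(\hat A_T,B_0,\hat B_T)\|=\|S_T(\hat A_T,\hat B_T,B_0)\|\le\max_{\tilde B\in\mathcal M}\|S_T(A_0,B_0,\tilde B)\|\le\zeta_T.$$
Hence $\|\bar S_T(\hat A_T)\|\le2\zeta_T$.

Third, a Taylor expansion, (8) and A4 give
$$\operatorname{trace}(\Delta'\bar S_T(A))\ge c\|\Delta\|^2-C\|\Delta\|^3.$$
By Lemma 2, it follows that $\|\bar S_T(A)\|\ge c\|\Delta\|$ on $\widehat{\mathcal A}$ with probability tending to one. Then $\|\hat A_T-A_0\|\le C\zeta_T$. □

**Proof of Theorem 2** Since $2\rho<1$, Theorem 1 gives $\|\hat A_T-A_0\|=O_p(a_T\ln T)$. Thus
$$\|\hat A_T-A_0\|^2+T^{-c}\|\hat A_T-A_0\|=o_p(a_T).$$
By Lemmas 2 and 5, uniformly on $\widehat{\mathcal B}$,
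$$\bar m_T(\beta,\hat A_T)=\bar m_T(\beta_0,A_0)+D_T(\beta-\beta_0)+o_p(a_T+\|\beta-\beta_0\|).$$
By Lemma 6, the martingale part of $\bar m_T(\beta_0,A_0)$ has variance $O(a_T^2)$, and the remaining part is $O(h^{s-1})=O(\epsilon_T^{s+1/2}a_T)$. Lemma 4 now yields
$$\hat\beta_T-\beta_0=-(D_T'D_T)^{-1}D_T'\bar m_T(\beta_0,A_0)+o_p(a_T)=O_p(a_T). \tag{9}$$

Since $a_T=o(\bar a_T)$, the remainder in (13) at $\beta=\hat\beta_T$ is $o_p(\bar a_T+\|\Delta\|)$ uniformly on $\widehat{\mathcal A}$. By Lemma 6, the martingale part of $\bar n_{gT}(\beta_0,A_0)$ has variance $O(\bar a_T^2)$, and the remaining part is $O(\epsilon_T^{s+1/2}\bar a_T)$. The linear map $\Delta\mapsto(M_{gT}\Delta'W_0'\iota_g)_{g\le G}$ has a bounded inverse. So Lemma 4 gives
$$(\tilde A_T-A_0)'W_0'\iota_g=-M_{gT}^{-1}\bar n_{gT}(\beta_0,A_0)+o_p(\bar a_T),\qquad g=1,\dots,G. \tag{10}$$
The same argument at $\beta=\beta_0$ gives the same expansion for $\tilde A_T^o$. □

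**Proof of Theorem 3** By the ergodic theorem, $D_T\to D$ and $M_{gT}\to M_g$. These limits have full column rank by Lemma 5. Since $\epsilon_T\to0$, the conditional means in (9) and (10) are negligible.

The martingale part of $a_T^{-1}\bar m_T(\beta_0,A_0)$ has increments bounded by $C(TNh)^{-1/2}\to0$. Its total conditional variance converges in probability to $\Omega$, by Lemma 6 and the ergodic theorem. These two properties imply convergence to $\mathcal N(0,\Omega)$ (Hall and Heyde, 1980, Corollary 3.1, applied to linear combinations).

For the stacked vectors $\bar a_T^{-1}\bar n_{gT}(\beta_0,A_0)$, the increments are bounded by $C(T\bar h)^{-1/2}$, and the limiting variance is block diagonal with blocks $\Xi_g$. The results follow from (9) and (10). □

**Proof of Theorem 4** At the points used to define $\hat D$, the remainder in (12) is $o_p(a_T)$. Hence $\hat D=D_T+o_p(1)$.

By Lemma 6, $Nh^3\psi_{gl}^2$ is bounded by $C/h$ and has Lebesgue integral at most $C$. The density $\pi_t$ in (14) is bounded. So the elements of $Nh^3m_tm_t'$ are bounded by $C/h$ and have conditional second moments at most $C/h$. By Lemma 1, the martingale part of their average is $o_p(1)$ uniformly near $(\beta_0,A_0)$.

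On the supports of the $\psi_{gl}$ we have $|\pi_t-f_t|\le C(\|\beta-\beta_0\|+\|\Delta\|)$. The average conditional mean at the estimates therefore differs by $o_p(1)$ from its value at $(\beta_0,A_0)$. That value converges to $\Omega$ by Lemma 6 and the ergodic theorem. □

**Proof of Theorem 5** We use the standard testing argument. Suppose that a benchmark is within total variation distance $1/2$ of a mixture of alternatives, each with a parameter at distance at least $2r$ from that of the benchmark. Then any estimator errs by at least $r$ with probability at least $1/4$ under one of these models.

Denote the benchmark parameters by $A_*$, $B_*$ and $\beta_*$, with $A_*$ interior to $\mathcal A$. Let $\phi$ and $\phi_G$ be the univariate and $G$-variate standard normal densities, and let $a>0$ be a small constant.

In every model below, the shock densities have bounded derivatives up to order $s$ and satisfy $f(0)-f(x)\ge c\min(x^2,1)$, by Lemmas 8 and 9. Considering the largest coordinate of $v$ shows that $\lambda_t\ge c$. Thus A1–A4 hold for large $L$ and small $\kappa$, since the failure probability in A4 is $O(1/T)$ by Chebyshev's inequality.

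*(i)* Take $\sigma_g=1$ and $B_*$ interior to $\mathcal M$. Put $d=(\ln T/T)^{1/(2s+1)}$, $\gamma=ad^{s-1}$ and $n=\lceil d^{-1/2}\rceil$. Choose $n$ rotations $O$ of the first two coordinates, through small angles spaced $c/n$ apart, with $B_*O\in\mathcal M$.

Under alternative $O$, let $Y_t=A_*Z_t+B_*OX_t$, where the coordinates of $X_t$ are independent given $Z_t$. The first has the density $f^{\theta_t}$ of Lemma 8, with $\theta_t=\gamma Z_{1t}$, and the others are standard normal. This is model (1) with
$$B_0=B_*O,\qquad V_t=X_t-\theta_t\iota_1,\qquad A_0=A_*+\gamma B_*O\iota_1\iota_1'.$$
In particular, $\|A_0-A_*\|\ge c\gamma$.

Let $w=O\iota_1$, $\ell(x)=x\chi(x/d)$ and $X_t^*=B_*^{-1}(Y_t-A_*Z_t)$. The likelihood ratio with respect to the benchmark is
$$\Lambda_w=\prod_{t=1}^T\Big[1+\frac{\theta_t}{1-\theta_t^2}\,\ell(w'X_t^*)\Big].$$
Under the benchmark, $\mathrm E\ell(w'X_t^*)=0$ and $\mathrm E\ell(w'X_t^*)^2\le Cd^3$. For $w\ne\tilde w$, the pair $(w'X_t^*,\tilde w'X_t^*)$ has density at most $Cn$, so $\mathrm E|\ell(w'X_t^*)\ell(\tilde w'X_t^*)|\le Cnd^4$. Since $T\gamma^2d^3=a^2\ln T$,
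$$\mathrm E\Big(\frac1n\sum_w\Lambda_w\Big)^2\le\frac{T^{Ca^2}}{n}+\exp(Ca^2nd\ln T)\to1$$
for small $a$. The total variation distance between the benchmark and the mixture therefore tends to zero.

*(ii)* Start from the benchmark that satisfies (4). Use the same perturbation of $X_{1t}$, with $O=I_G$, $d=T^{-1/(2s+1)}$, $\gamma=ad^{s-1}$ and $\theta_t=\gamma Z_{1t}/\sigma_1(Z_t)$. Then $\|A_0-A_*\|\ge c\gamma$ and $\beta_0=\beta_*$. The likelihood ratio has second moment at most $e^{Ca^2}$, so the total variation distance is at most $1/2$ for small $a$.

The conditional Hessians at the mode differ from those of the benchmark by $o(1)$, uniformly in $Z_t$. Hence A6 holds by Chebyshev's inequality and Lemma 7.

*(iii)* Choose the integer $n$ so that $2^n\asymp(T\ln T)^{1/(2s+1)}$. Put $\gamma=a2^{-(s-1)n}$, $\beta_0=\beta_*+\gamma\iota_1$ and $A_0=A_*$.

Under the benchmark, and given $Z_t=z$, the vector $W(\beta_0)U_t$ is centred normal. Its standard deviations are $\tilde\sigma_g(z)=\sigma_g(z)+O(\gamma)$, and its correlations are $\varrho_{gl}(z)=O(\gamma)$. After each coordinate is divided by $\tilde\sigma_g(z)$, its density is
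$$p^0(x)=\phi_G(x)\Big[1+\sum_{g<l}\varrho_{gl}x_gx_l+r(x)\Big].$$
Taylor's theorem in the correlations gives $|r(x)|\le C\gamma^2(1+\|x\|^4)e^{\|x\|^2/8}$. Hence $\int r^2\phi_G\le C\gamma^4$.

Under the alternative, give the same standardized vector the density
$$p^1(x)=\phi_G(x)\Big[1+\sum_{g<l}\varrho_{gl}q_n(x_g,x_l)\Big]$$
of Lemma 9, which applies for small $a$. Draw the mixture label afresh at each $t$ and include it in $\mathcal F_{t-1}$. Then $V_t=W(\beta_0)U_t$ satisfies A1 and A2. Every mixture component equals $\phi_G$ near the origin, so $\nabla^2p_t(0)$ does not depend on the label and is within $O(\gamma)$ of its benchmark value. Thus A6 holds as in (ii).

Since $p^1\ge\phi_G/4$, we have, uniformly in $z$,
$$T\int\frac{(p^0-p^1)^2}{p^1}\le CT\big(\gamma^2n2^{-3n}+\gamma^4\big)\le Ca^2+o(1),$$
where we used $4\rho>1$. The observations are i.i.d. under both models, so the chi-square divergence between the two samples is at most $e^{Ca^2+o(1)}-1$. Taking $a$ small proves (iii).

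If $Z_t$ has no atoms, the label can be hidden in it, in the spirit of Shah and Peters (2020). Generate the label from $Z_t$ and a uniform variable. Split the range of $Z_t$ into $T^3$ equally likely cells, and attach one independent uniform variable to each cell. Each realization of these variables defines a model in $\mathcal P_T^*$ with no latent state. Two regressors share a cell with probability at most $1/T$, so the mixture of these models is within total variation distance $1/T$ of the alternative above. □

**Lemma 1** *Let $\Theta$ be a bounded subset of a Euclidean space and let $X_t(\theta)$ be $\mathcal F_t$-measurable. Suppose that $|X_t(\theta)|\le M$ and $\mathrm E_{t-1}X_t(\theta)^2\le\sigma^2$, where $M\ge1$ and $\sigma$ are non-random, and that $X_t$ is Lipschitz in $\theta$ with constant $T^C$. Then:*
$$\sup_{\theta\in\Theta}\Big|\frac1T\sum_t\big(X_t(\theta)-\mathrm E_{t-1}X_t(\theta)\big)\Big|=O_p\Big(\sigma\sqrt{\frac{\ln T}T}+\frac{M\ln T}T\Big).$$

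**Proof.** By Freedman's (1975) inequality, for fixed $\theta$ the sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2T\sigma^2+4Mx)\}$. Apply a union bound over a $T^{-C-1}$-net of $\Theta$, which has polynomially many points. Passing from the net to $\Theta$ changes the average by at most $2/T$. □

**Lemma 2** *Under A1–A4, with probability tending to one, $\widehat{\mathcal A}$ lies between the balls about $A_0$ of radii $c/\sqrt{\ln T}$ and $C/\sqrt{\ln T}$. Under A1–A6, the same holds for $\widehat{\mathcal B}$ and $\beta_0$, with radii $c/\ln T$ and $C/\ln T$.*

**Proof.** Let $\bar Q_T(A)=T^{-1}\sum_t\tau_tp_t(\Delta Z_t)$. The smoothing bias of $Q_T$ is $O(\delta)$, and Lemma 1 applies with $M=\sigma^2=C\delta^{-G}$. So $\sup_{\mathcal A}|Q_T-\bar Q_T|=o_p(1/\ln T)$. Since $\tau_t\|\Delta Z_t\|$ is bounded, the definition of $\lambda_t$, A4 and (8) give
$$c\|\Delta\|^2\le\bar Q_T(A_0)-\bar Q_T(A)\le C\|\Delta\|^2.$$
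This proves the first claim, which is the only one used in Theorem 1.

Next, when $\tau_t=1$,
$$\mathrm E_{t-1}\nabla^2\mathcal K_\delta(Y_t-AZ_t)=\nabla^2p_t(0)+O(\delta+\|\Delta\|).$$
Apply Lemma 1 with $M=C\delta^{-G-2}$ and $\sigma^2=C\delta^{-G-4}$. Together with Theorem 1, this gives $\sup_{\mathcal B}\|\hat\Phi_T-\Phi_T\|=o_p(1/\ln T)$. The second claim follows from $\kappa\|\beta-\beta_0\|\le\|\Phi_T(\beta)\|\le C\|\beta-\beta_0\|$. □

**Lemma 3** *Under A1–A3, for all $B,\tilde B\in\mathcal M$:*

*(i) $\|\nabla\mathcal K_{B,\tilde B}\|_\infty\le C2^{2J}$ and $\int\|\nabla\mathcal K_{B,\tilde B}\|^2\le C2^{3J}$;*

*(ii) $\|\nabla(\mathcal K_{B_0,B}*p_t)-\nabla p_t\|_\infty\le C2^{-(s-1)J}$.*

**Proof.** For a multi-index $j$, put $m=\max_gj_g$ and $r=|j|-m$. At most $G(r+1)^{G-1}$ multi-indices share given values of $|j|$ and $r$.

*(i)* The expression in square brackets in (2) lies between $0$ and $\min(1,\mu_B+\mu_{\tilde B})$. The $j$-th term of $\mu_B$ is supported on a set of volume at most $C2^{|j|}$, on which $\|\xi\|\le C2^m$. Hence, for $q=1,2$,
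$$\int\|\xi\|^q\mu_B(\xi)d\xi\le C\sum_{|j|\le J}2^{(q+1)|j|-qr}\le C2^{(q+1)J}.$$
The two bounds follow from Fourier inversion and Plancherel's identity.

*(ii)* First, we decompose $p_t$. Let $\varphi_i$ be the inverse Fourier transform of $\chi_i$. For $i\ge1$ we have $\varphi_i(x)=2^{i-1}\varphi_1(2^{i-1}x)$, and $\varphi_1$ is a Schwartz function all of whose moments vanish. Taylor's theorem and A2 give, for all $i\ge0$,
$$\|\varphi_i\|_1\le C,\qquad \|\varphi_i*f_{gt}\|_\infty\le C2^{-si},\qquad \|\varphi_i*f_{gt}^{(1)}\|_\infty\le C2^{-(s-1)i}.$$

Let $\Pi_j^B$ be the convolution operator with multiplier $\prod_g\chi_{j_g}((B'\xi)_g)$. Its kernel has $L^1$ norm at most $C$. Put $P_B=\sum_{|j|\le J}\Pi_j^B$ and $p_{tj}=\Pi_j^{B_0}p_t$. By A1,
$$p_{tj}(u)=|\det W_0|\prod_g(\varphi_{j_g}*f_{gt})\big((W_0u)_g\big),$$
and therefore
$$\|\nabla p_{tj}\|_\infty\le C2^{m-s|j|}=C2^{-(s-1)|j|-r}.$$
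The series $\sum_jp_{tj}$ converges to $p_t$ absolutely and uniformly, together with its gradient. By (2),
$$\nabla p_t-\nabla(\mathcal K_{B_0,B}*p_t)=(I-P_B)(I-P_{B_0})\nabla p_t=\sum_{|j|>J}(I-P_B)\nabla p_{tj}. \tag{11}$$

Second, we show that few terms of $P_B$ act on a given $p_{tj}$. Let $|j|>J$, so that $m\ge1$, and choose $g^*$ with $j_{g^*}=m$. On the support of the Fourier transform of $p_{tj}$, the vector $y=B_0'\xi$ satisfies
$$2^{m-1}\le|y_{g^*}|\le2^{m+1},\qquad |y_g|\le2^{r+1}\quad(g\ne g^*).$$
For each $l$ it follows that $|(B'\xi)_l-\alpha_ly_{g^*}|\le C_12^r$, where $\alpha_l=(B'W_0')_{lg^*}$ and $C_1$ depends only on $\mathcal M$. There are two cases.

- If $|\alpha_l|2^{m-2}\ge C_12^r$, then $|(B'\xi)_l|$ lies in $[|\alpha_l|2^{m-2},|\alpha_l|2^{m+2}]$. All but at most seven of the $\chi_i$ vanish on this interval.
- Otherwise $|(B'\xi)_l|\le9C_12^r$. All but at most $r+C$ of the $\chi_i$ vanish on this range.

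So at most $C(r+1)^G$ terms of $P_B$ fail to annihilate $\nabla p_{tj}$, whatever $B$ and $J$ are. Each term is bounded on $L^\infty$, and hence
$$\|(I-P_B)\nabla p_{tj}\|_\infty\le C(r+1)^G2^{-(s-1)|j|-r}.$$

Finally, summing in (11) gives the bound
$$C\sum_{n>J}2^{-(s-1)n}\sum_{r\ge0}(r+1)^{2G-1}2^{-r}\le C2^{-(s-1)J}.\qquad\square$$

The next lemma is a standard argument; compare Pakes and Pollard (1989).

**Lemma 4** *Suppose that, with probability tending to one, $\Theta_T$ contains a ball about $\theta_0$ whose radius divided by $\alpha_T$ tends to infinity. Suppose that, uniformly on $\Theta_T$,*
$$g_T(\theta)=\xi_T+\Lambda_T(\theta-\theta_0)+o_p(\alpha_T+\|\theta-\theta_0\|),$$
*where $\xi_T=O_p(\alpha_T)$ and $\|\Lambda_Tx\|\ge c\|x\|$ for all $x$. Then any minimizer $\hat\theta$ of $\|g_T\|$ on $\Theta_T$ satisfies:*
$$\hat\theta-\theta_0=-(\Lambda_T'\Lambda_T)^{-1}\Lambda_T'\xi_T+o_p(\alpha_T).$$

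**Proof.** The inequality $\|g_T(\hat\theta)\|\le\|g_T(\theta_0)\|$ gives $\hat\theta-\theta_0=O_p(\alpha_T)$. Let $\theta^*$ minimize the norm of $g_T^*(\theta)=\xi_T+\Lambda_T(\theta-\theta_0)$. Then $\theta^*-\theta_0=O_p(\alpha_T)$, so $\theta^*\in\Theta_T$ with probability tending to one. It follows that $\|g_T^*(\hat\theta)\|\le\|g_T^*(\theta^*)\|+o_p(\alpha_T)$. By orthogonality,
$$\|\Lambda_T(\hat\theta-\theta^*)\|^2=\|g_T^*(\hat\theta)\|^2-\|g_T^*(\theta^*)\|^2=o_p(\alpha_T^2).\qquad\square$$

**Lemma 5** *Assume A1–A6. Define $D_T$ and $M_{gT}$ as $D$ and $M_g$, with sample means in place of expectations, and put $e=\|\beta-\beta_0\|+\|\Delta\|$. Uniformly in $e\le\kappa$:*
$$\bar m_T(\beta,A)=\bar m_T(\beta_0,A_0)+D_T(\beta-\beta_0)+O_p(e^2+eT^{-c}), \tag{12}$$
$$\bar n_{gT}(\beta,A)=\bar n_{gT}(\beta_0,A_0)+M_{gT}\Delta'W_0'\iota_g+O_p(\|\beta-\beta_0\|+e^2+eT^{-c}). \tag{13}$$
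*There is $b_0>0$ such that, for $b\le b_0$, $\|D_Tx\|\ge c\|x\|$ for all $x$ and $M_{gT}\ge\kappa I_K$.*

**Proof.** Only dates with $\tau_t=1$ matter. Write $F=F(\beta)$ and $y=W_0\Delta Z_t$. The conditional density of $W(\beta)(Y_t-AZ_t)$ is
$$\pi_t(v)=|\det(I+F)|\,f_t(x),\qquad x=(I+F)v+y. \tag{14}$$

First, consider the conditional means in (12). Integration by parts gives $\int\psi_{gl}\pi_t=\int\mathcal L_{gl}\,\partial_g\partial_l\pi_t$, and
$$\partial_g\partial_l\pi_t(v)=|\det(I+F)|\Big\{\partial_g\partial_lf_t(x)+\sum_iF_{il}\partial_g\partial_if_t(x)+\sum_iF_{ig}\partial_i\partial_lf_t(x)+O(e^2)\Big\}.$$
All the bandwidths $2^{-j}$ and $2^jh$ in (5) lie in $[h^{2/3},h^{1/3}]$. On the support of $\mathcal L_{gl}$ we thus have $|v_g|,|v_l|\le h^{1/3}$ and $\|x-v\|\le Ce$. Along the segment from $v$ to $x$, the factors $f_{gt}^{(1)}$ and $f_{lt}^{(1)}$ are therefore $O(h^{1/3}+e)$.

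At least one of these two factors appears in $\partial_g\partial_lf_t$ and in each of its first partial derivatives. One also appears in each term of the two sums, except for $F_{gl}\partial_g^2f_t$ and $F_{lg}\partial_l^2f_t$. Consequently,
$$\partial_g\partial_l\pi_t(v)-\partial_g\partial_lf_t(v)=\big\{F_{gl}f_{gt}^{(2)}(0)f_{lt}(0)+F_{lg}f_{gt}(0)f_{lt}^{(2)}(0)\big\}\prod_{i\ne g,l}f_{it}(v_i)+O(e^2+eh^{1/3}).$$
Integrate against $\mathcal L_{gl}$, whose $L^1$ norm is bounded, and use $F_{gl}=\dot F_{gl}(\beta-\beta_0)+O(e^2)$. This gives (12) for the conditional means.

Second, $\int\psi_g\pi_t=-\int\mathcal L_g\,\partial_g\pi_t$. On the support of $\mathcal L_g$,
$$\begin{aligned}\partial_g\pi_t(v)&=\partial_gf_t(v+y)+O(\|\beta-\beta_0\|)\\&=\partial_gf_t(v)+y_gf_{gt}^{(2)}(0)\prod_{i\ne g}f_{it}(v_i)+O(\|\beta-\beta_0\|+e^2+e\bar h).\end{aligned}$$
Since $y_g=Z_t'\Delta'W_0'\iota_g$, this gives (13) for the conditional means.

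Third, consider the martingale parts. Each of the $N$ functions averaged in $\psi_{gl}$ is $O(h^{-2})$ and is supported on a set of volume $O(h)$. A further derivative costs at most a factor $Ch^{-2/3}$. This and a direct calculation for $\psi_g$ give
$$\|\nabla\psi_{gl}\|_\infty\le Ch^{-8/3},\quad \int\|\nabla\psi_{gl}\|^2\le Ch^{-13/3},\quad \|\nabla\psi_g\|_\infty\le C\bar h^{-3},\quad \int\|\nabla\psi_g\|^2\le C\bar h^{-5}.$$
The first two derivatives of $W(\beta)(Y_t-AZ_t)$ in $(\beta,A)$ are bounded whenever this vector lies in $[-1,1]^G$, which contains all the supports. So Lemma 1 applies to the parameter derivatives of the summands. As $h,\bar h\ge T^{-1/6}$ for large $T$, the derivatives of both martingale parts are uniformly $O_p(T^{-1/12}\sqrt{\ln T})$. The mean value theorem completes the proof of (12) and (13).

Last, note that $\bar f_{it}=f_{it}(0)+O(b)$ and that
$$B(\beta)'H_{iT}B(\beta)=-|\det W_0|\,\frac1T\sum_t\omega_{it}(I+F)'\nabla^2f_t(0)(I+F).$$
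Differentiating the above-diagonal elements at $\beta_0$ shows that
$$D_T=-|\det W_0|^{-1}\,\partial\Phi_T(\beta_0)/\partial\beta'+O(b).$$
The bound on $D_T$ follows from A6 for small $b$. Similarly, (8) and A4 give $M_{gT}\ge(2\kappa-O(b))I_K$. □

**Lemma 6** *Under A1 and A2, $\|\psi_{gl}\|_\infty\le C/(Nh^2)$ and $\int\psi_{gl}^2\le C/(Nh^3)$. With all functions evaluated at $V_t$:*
$$\mathrm E_{t-1}\psi_{gl}=O(h^{s-1}),\qquad Nh^3\,\mathrm E_{t-1}\psi_{gl}^2=\nu^2f_{gt}(0)f_{lt}(0)\prod_{i\ne g,l}\tilde f_{it}+O(h^{1/3}),$$
$$\mathrm E_{t-1}\psi_g=O(\bar h^{s-1}),\qquad \bar h^3\,\mathrm E_{t-1}\psi_g^2=\nu f_{gt}(0)\prod_{i\ne g}\tilde f_{it}+O(\bar h).$$
*For distinct pairs, $Nh^3\,\mathrm E_{t-1}|\psi_{gl}\psi_{g^*l^*}|=O(h^{1/3})$. For $g\ne l$, $\bar h^3\,\mathrm E_{t-1}|\psi_g\psi_l|=O(\bar h)$.*

**Proof.** Since $f_{gt}^{(1)}(0)=0$, the moment conditions on $k$ give $|\int k_af_{gt}^{(1)}|\le Ca^{s-1}$. After integration by parts, A1 shows that each term averaged in $\mathrm E_{t-1}\psi_{gl}$ is
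$$O\big((2^{-j})^{s-1}(2^jh)^{s-1}\big)=O(h^{s-1}).$$

Next, write
$$\psi_{gl}(v)=\frac1{Nh^2}\sum_{j=N+1}^{2N}k^{(1)}(2^jv_g)\,k^{(1)}\Big(\frac{v_l}{2^jh}\Big)\prod_{i\ne g,l}k_b(v_i).$$
As $k^{(1)}(x)\ne0$ requires $1/2<|x|<1$, at most one term is non-zero at any point. This gives the supremum bound. It also gives
$$\iint\psi_{gl}^2\,dv_g\,dv_l=\frac{\nu^2}{Nh^3}\prod_{i\ne g,l}k_b(v_i)^2.$$
The second moment follows because $|v_g|,|v_l|\le h^{1/3}$ on the support.

A different pair $(g^*,l^*)$ contains an index $i\notin\{g,l\}$, and $|v_i|\le h^{1/3}$ on the support of $\psi_{g^*l^*}$. Thus
$$\int|\psi_{gl}\psi_{g^*l^*}|\le\frac C{Nh^2}\int_{|v_i|\le h^{1/3}}|\psi_{gl}|\le\frac{Ch^{1/3}}{Nh^3}.$$

The statements about $\psi_g$ follow in the same way from $\int(k_{\bar h}^{(1)})^2=\nu\bar h^{-3}$ and $\int|k_{\bar h}^{(1)}|\le C/\bar h$. □

**Lemma 7** *Let $\mathcal B$ and $W$ be as in A5. Let $\Phi$, formed from matrices $H_i$, satisfy (4) with an interior zero $\beta_*$. There are $c,\varepsilon>0$ with the following property. If $\max_i\|H_{iT}-H_i\|\le\varepsilon$, $\|\beta_0-\beta_*\|\le\varepsilon$ and $\Phi_T(\beta_0)=0$, then $\|\Phi_T(\beta)\|\ge c\|\beta-\beta_0\|$ on $\mathcal B$.*

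**Proof.** The function $\Phi_T-\Phi$ and its derivative are $O(\varepsilon)$ on $\mathcal B$. Let $2c_1$ be the smallest singular value of $\partial\Phi(\beta_*)/\partial\beta'$. For small $\varepsilon$, the derivative of $\Phi_T$ is within $c_1$ of that matrix on a fixed ball about $\beta_*$ that contains $\beta_0$. Integrating along segments proves the claim on this ball. Outside it, $\|\Phi\|$ is bounded away from zero by compactness, and so is $\|\Phi_T\|$ for small $\varepsilon$. Since $\mathcal B$ is bounded, the claim follows. □

### A2. Distributions with a prescribed mode

This part constructs the densities used in the proof of Theorem 5.

**Lemma 8** *For small $d>0$ and $|\theta|\le Cd^{s-1}$, define:*
$$f^\theta(x)=\phi(x)\Big[1+\frac\theta{1-\theta^2}\,x\chi(x/d)\Big].$$
*Then $f^\theta$ is a density, $\|(f^\theta-\phi)^{(j)}\|_\infty\le Cd^{s-j}$ for $0\le j\le s$, and $f^\theta(\theta)-f^\theta(x)\ge c\min((x-\theta)^2,1)$.*

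**Proof.** The term added to one is odd and uniformly small, so $f^\theta$ is a density. The derivative bounds follow from Leibniz's rule. Since $|\theta|<d$, we have $\chi(x/d)=1$ near $\theta$, and direct differentiation gives $(f^\theta)^{(1)}(\theta)=0$. As $s\ge3$, $(f^\theta)^{(2)}\le-c$ on $[-1/2,1/2]$ for small $d$. This proves the last claim on that interval. Outside it, $f^\theta=\phi\le\phi(1/2)$, while $f^\theta(\theta)\ge\phi(0)$. □

The last lemma shows that a small Gaussian correlation can be imitated very closely by conditionally independent shocks with mode zero.

**Lemma 9** *For each $n\ge1$ there is a function $q_n$ with*
$$\iint\big(xy-q_n(x,y)\big)^2\phi(x)\phi(y)\,dx\,dy\le Cn2^{-3n}$$
*and the following property. If $\sum_{g<l}|\varrho_{gl}|\le c2^{-(s-1)n}$, then*
$$\phi_G(x)\Big[1+\sum_{g<l}\varrho_{gl}q_n(x_g,x_l)\Big]$$
*is at least $\phi_G/4$ and is a finite mixture of product densities. Each univariate factor $f$ equals $\phi$ near zero, has derivatives up to order $s$ bounded by $C$, and satisfies $f(0)-f(x)\ge c\min(x^2,1)$. The constants do not depend on $n$.*

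**Proof.** For $j\in\mathbb Z$, let
$$u_j(x)=x[\chi(2^jx)-\chi(2^{j+1}x)]=2^{-j}u_0(2^jx).$$
This function is odd and is supported on $2^{-j-1}\le|x|\le2^{1-j}$. Put $w_0=u_0$ and $w_j=u_j+u_{-j}$ for $j\ge1$. Then $\sum_{j\ge0}w_j(x)=x$, and each point belongs to at most three of the supports. By scaling, and by the Gaussian tail bound for $u_{-j}$,
$$\max_{0\le i\le s}\|w_j^{(i)}\|_\infty\le C2^{(s-1)j},\qquad \int w_j^2\phi\le C2^{-3j}.$$

First, define $q_n(x,y)=\sum_{i+j\le n}w_i(x)w_j(y)$. The bounded overlap gives
$$(xy-q_n(x,y))^2\le9\sum_{i+j>n}w_i(x)^2w_j(y)^2.$$
The integral in the statement is therefore at most $C\sum_{m>n}(m+1)2^{-3m}\le Cn2^{-3n}$.

Second, for $0\le m\le n$ and independent fair signs $\varepsilon_0,\dots,\varepsilon_m$, define
$$\alpha(x)=c_0\sum_{j=0}^m\varepsilon_j2^{-(s-1)j}w_j(x),\qquad \tilde\alpha(y)=c_0\sum_{j=0}^m\varepsilon_j2^{-(s-1)(m-j)}w_{m-j}(y).$$
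Both functions are odd and vanish near zero. By the bounded overlap, their derivatives of orders $0$ to $s$ are at most $Cc_0$ in absolute value. In particular $|\alpha(x)|,|\tilde\alpha(x)|\le Cc_0\min(x^2,1)$. For a small fixed $c_0$, the functions $\phi(1\pm\alpha)$ and $\phi(1\pm\tilde\alpha)$ are thus densities, are at least $\phi/2$, and have the stated properties. Averaging over the signs gives $\mathrm E\alpha=\mathrm E\tilde\alpha=0$ and
$$\mathrm E\,\alpha(x)\tilde\alpha(y)=c_0^22^{-(s-1)m}\sum_{j=0}^mw_j(x)w_{m-j}(y). \tag{15}$$

Third, select the triple $(g,l,m)$ with probability $c_0^{-2}|\varrho_{gl}|2^{(s-1)m}$ and draw the signs. Give coordinate $g$ the density $\phi(1+\alpha)$, coordinate $l$ the density $\phi(1+\operatorname{sign}(\varrho_{gl})\tilde\alpha)$, and every other coordinate the density $\phi$. The selection probabilities sum to at most
$$2c_0^{-2}2^{(s-1)n}\sum_{g<l}|\varrho_{gl}|\le1.$$
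With the remaining probability use $\phi_G$. Every component is at least $\phi_G/4$, and by (15) the mixture has the required density. □
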